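# Madness or myopia: a sharp foresight threshold in feedback-evolving games with small shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a feedback-evolving game, behavior changes a shared resource and the resource changes payoffs. Paarporn identified a regime in which highly rational logit learners make the tragedy of the commons the only stable fixed point. Those learners are myopic. We keep the game and the choice rule, but let agents discount correctly anticipated payoffs while additive Brownian shocks perturb the aggregate state. The equilibrium is then unique. For rationality high enough that an interior fixed point exists, we find a critical discount rate that decides the outcome as the shocks vanish. Below it, the resource recovers from every positive initial level, at every feedback speed. Above it, one degenerate rationality level aside, the resource decays exponentially over any fixed horizon from an open set of states. The critical rate tends to an explicit positive limit as rationality grows. For patient agents and a slow environment we compute the long-run resource level, which never decreases with rationality. We also give a criterion for any number of patient populations whose depleted game is a supermodular potential game.

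## I. Introduction

A common resource collapses when each user prefers to take more than it can bear [1]. Feedback-evolving games describe this process by coupling a population game to an environmental state [2], [3]. Most of the theory concerns agents who imitate one another, with extensions to mutation [4] and to several populations [5].

Paarporn [6] asked how rationality affects the resource. He replaced imitation by logit learning with rationality parameter $\beta$, in a regime where agents play a coordination game once the resource is depleted. Moderate rationality stabilizes a positive resource level. As $\beta$ grows, this state undergoes a Hopf bifurcation, and eventually the only stable fixed point is a tragedy. This suggests that rationality itself endangers the commons.

A logit learner, however, keeps its action until its next revision while judging that action by the present payoff alone. In this paper, we separate the accuracy of choices from their horizon. Agents use the same logit rule, but apply it to correctly anticipated payoffs discounted at a rate $r$. Each agent remains selfish and has no effect on the resource. We add small Brownian shocks to the aggregate state and study the limit in which they vanish.

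Our main contribution is a sharp threshold $r_\beta$ for the game of [6], for values of $\beta$ at which that game has an interior fixed point (Theorem III.2).

- If $r<r_\beta$, the unique equilibrium restores the resource from every positive level.
- If $r>r_\beta$, the resource collapses over any fixed horizon from an open set of states. Here we exclude one degenerate value of $\beta$.

The threshold does not depend on the speed of the environment, and it exceeds an explicit constant $r_\infty$ for all $\beta$. The inequality between depleted payoffs assumed in [6] is precisely the condition $r_\infty>0$. Thus, throughout that regime, a fixed amount of foresight removes the high-rationality tragedy. For slow environments we also locate the long-run resource level (Theorem III.3). For patient agents we extend the analysis to many coordinating populations (Theorem III.4).

Forecasting is known to have a stabilizing effect in feedback-evolving games [7], [8], and forward-looking mean field models of common resources appear in [9], [10]. To our knowledge, no global threshold of the above kind was known.

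Our methods come from equilibrium selection in games without a resource:

- The constant $r_\infty$ is the threshold of Matsui and Matsuyama [11] for the existence of a perfect foresight path to cooperation in the fixed depleted game.
- Hofbauer and Sorger [12] related such paths to optimal control, and Oyama, Takahashi and Hofbauer [13] combined potentials with monotone comparison.
- Selection by small shocks is due to Frankel, Pauzner and Burdzy [14], [15]. Cecchin and Delarue [16] proved a finite-horizon version for potential mean field games.

These results do not apply directly, because an endogenous resource destroys both the potential and the complementarity: cooperation today raises the resource, which rewards defection later. We bound equilibrium play between the solutions of two control problems, with errors that stay small as the shocks vanish. We then iterate these bounds over an infinite horizon.

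Section II reviews the myopic system, and Section III presents the model and results. Section IV reduces the analysis to optimal control, and Section V derives the threshold. Two technical proofs are in the Appendix.

## II. Background: feedback-evolving games

There are $M$ populations whose agents either cooperate or defect. Let $x\in Q:=[0,1]^M$ list the cooperation levels, and let $n\in[0,1]$ be the resource. The payoff advantage of cooperation in population $i$ is $g_i(x,n)$, and $h(x,n)$ governs resource growth.

We use the maximum norm, and vector inequalities are componentwise. We assume that $g_i$ and $h$ are Lipschitz, and let $K\ge1$ bound their absolute values and Lipschitz constants. Write $\ell(y):=1/(1+e^{-y})$ and $\rho_i(v):=\ell(\beta_i v)$, where $\beta_i>0$. Myopic logit learning with feedback speed $\epsilon>0$ is
$$\dot x_i=\rho_i(g_i(x,n))-x_i,\qquad \dot n=\epsilon\, n(1-n)\,h(x,n).\tag{LD}$$

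The *basic game* of [2], [6] has $M=1$, $h=(1+\theta)x-1$, and
$$g(x,n)=(1-n)\big[\delta_{RT0}x+\delta_{SP0}(1-x)\big]-n\big[\delta_{TR1}x+\delta_{PS1}(1-x)\big].$$
Whenever we consider the basic game, we work in the regime of [6].

**Assumption 1.** $\delta_{TR1},\delta_{PS1}>0$, $\ 0<\theta<1$, and $\delta_{RT0}>-\delta_{SP0}>0$.

Write $g(x,0)=bx+d$, so that $d<0<b+2d$. We use the following facts from [6, Theorem III.1 and its proof].

An interior fixed point exists when
$$\beta>\beta_{\rm int}:=\frac{(1+\theta)\log\theta^{-1}}{\delta_{RT0}+\theta\delta_{SP0}}.$$
It is given by
$$x_{\rm int}=\frac1{1+\theta},\qquad n_{\rm int}(\beta)=\frac{\delta_{RT0}+\theta\delta_{SP0}-\beta^{-1}(1+\theta)\log\theta^{-1}}{\delta_{RT0}+\theta\delta_{SP0}+\delta_{TR1}+\theta\delta_{PS1}}.$$

The tragedy of the commons (TOC) fixed points have $n=0$ and $x=\rho(bx+d)$. Exactly one of them, $x_{t3}$, lies in $[\frac12,1]$, and $x_{t3}>x_{\rm int}$ when $\beta>\beta_{\rm int}$. There is a value $\hat\beta$ below which no others exist. For $\beta\ge\hat\beta$ the others are $x_{t1}\le x_{t2}<\frac12$, with equality only at $\hat\beta$, and $x_{t1}\to0$ as $\beta\to\infty$.

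The quantity $\beta b\,x(1-x)-1$ is negative at $x_{t3}$. For $\beta>\hat\beta$, it is negative at $x_{t1}$ and positive at $x_{t2}$.

## III. Model: forward-looking logit agents

Agents revise at rate one, as in (LD), and discount at rate $r>0$. Put $\lambda:=1+r$. An action chosen now is still in use after time $s$ with probability $e^{-s}$, so its payoff at that time has weight $e^{-\lambda s}$. Writing $n=\ell(y)$, we study
$$\boxed{\begin{aligned}dx_i&=(\rho_i(v_i)-x_i)\,dt+\sigma\,dB_i,\\ dy&=\epsilon\,h(x,n)\,dt+\sigma\,dB_0,\\ v_i(t)&=\mathbb E\Big[\int_t^\infty\lambda e^{-\lambda(s-t)}g_i(x(s),n(s))\,ds\,\Big|\,\mathcal F_t\Big].\end{aligned}}\tag{FD}$$

Here $B=(B_0,\dots,B_M)$ is a standard Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The filtration may contain further public signals. An *equilibrium* is an adapted solution $(x,y,v)$ with $v$ càdlàg. Initial states $(x(0),n(0))$ are points of $Q\times(0,1)$.

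Additive aggregate shocks go back to Foster and Young [18]. In (FD), $x_i$ is the share of cooperators plus an Ornstein–Uhlenbeck disturbance that decays at the revision rate. It may leave $[0,1]$, so we evaluate $g_i$ and $h$ at the projection $\Pi x$ onto $Q$.

The factor $\lambda$ makes $v_i$ an average of future payoff advantages. Consequently, (FD) with $\sigma=0$ has the same stationary states as (LD), and it formally reduces to (LD) as $r\to\infty$.

### A. Existence and uniqueness

**Theorem III.1.** *For all $r,\epsilon,\sigma>0$, an equilibrium exists from every initial state. If $M=1$ and $h$ does not depend on $n$, as in the basic game, the equilibrium is unique.*

The proof is in the Appendix.

### B. Characterization of outcomes

We distinguish three outcomes. Each limit is taken as $\sigma\to0$, uniformly over equilibria.

- The resource is *sustained* if there is $c>0$ such that, uniformly over initial states,
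$$\sup_{t\ge0}\ \mathbb P\big(n(t)<c\min\{1,n(0)e^{ct}\}\big)\to0.$$
- A *tragedy occurs* if there are $c>0$ and a nonempty open set of initial states from which, for each fixed $t$,
$$\mathbb P\big(n(t)>c^{-1}n(0)e^{-ct}\big)\to0.$$
- The resource *settles in* an interval $\mathcal I$ if for each initial state there is $t_0$ such that
$$\sup_{t\ge t_0}\mathbb P(n(t)\notin\mathcal I)\to0.$$

The first two outcomes exclude each other. Neither $c$ nor $t_0$ depends on $\sigma$, so recovery does not wait for a rare large shock.

**Theorem III.2.** *Consider the basic game under Assumption 1, with $\beta>\beta_{\rm int}$, and let*
$$r_\infty:=\frac{\delta_{RT0}}{|\delta_{SP0}|}-1>0 .$$
*There is a threshold $r_\beta\in(r_\infty,\infty]$ that depends only on $\beta,\delta_{RT0},\delta_{SP0}$. It is finite exactly when $\beta\ge\hat\beta$, and $r_\beta\to r_\infty$ as $\beta\to\infty$. For every $\epsilon>0$:*

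1) *If $r<r_\beta$, the resource is sustained. If $r<r_\infty$, the constant $c$ and the convergence are uniform over all sufficiently large $\beta$.*
2) *If $r>r_\beta$ and $\beta\neq\hat\beta$, a tragedy occurs.*

Equation (8) gives a variational formula for $r_\beta$. To describe the resource level, define the level at which agents are indifferent:
$$N(x):=\frac{g(x,0)}{g(x,0)-g(x,1)},\qquad x\in(-d/b,1].$$
This function is increasing, because $\delta_{RT0}\delta_{PS1}>\delta_{SP0}\delta_{TR1}$. Note that $r<r_\infty$ is equivalent to $1/(2+r)>-d/b$.

**Theorem III.3.** *Consider the basic game under Assumption 1, and let $\nu>0$.*

1) *Let $r<r_\infty$, $n_-:=N(\frac1{2+r})$ and $n_+:=N(\frac{1+r}{2+r})$. There are $\beta_0,\epsilon_0>0$ such that the resource settles in $[n_--\nu,n_++\nu]$ whenever $\beta\ge\beta_0$ and $\epsilon\le\epsilon_0$.*
2) *Let $\beta>\beta_{\rm int}$ and*
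$$n^*(\beta):=\min\{n_{\rm int}(\beta),\,N(\tfrac12)\}.$$
*For every sufficiently small $r$ there is $\epsilon_0>0$ such that the resource settles in $[n^*-\nu,n^*+\nu]$ whenever $\epsilon\le\epsilon_0$.*

The level $n^*(\beta)$ rises with rationality until it reaches $N(\frac12)$, where cooperation ceases to be risk dominant, and then stays there.

The simulations of [6] use $(\delta_{RT0},\delta_{SP0},\delta_{TR1},\delta_{PS1})=(1.5,-0.5,0.5,0.25)$ and $\theta=0.8$. For these values $r_\infty=2$. At $r=1$ we have $[n_-,n_+]=[\frac13,\frac23]$, and $n^*(\beta)=\frac47$ for all $\beta\ge5.7$.

We now allow any $M$. Call $m\in[0,1]$ a *coordination level* if $h(\cdot,m)$ is nondecreasing and there is $P_m\in C^\infty(Q)$, with $P_m(0)=0$, such that
$$\partial_iP_m=g_i(\cdot,m),\qquad \partial_i\partial_jP_m\ge0\quad(i\ne j).$$
The payoff condition holds for linear coordination games on undirected networks of populations. When $M=1$, it holds for every smooth payoff. Define the entropy term and the regularized potential by
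$$S(u):=-\sum_i\beta_i^{-1}\big[u_i\log u_i+(1-u_i)\log(1-u_i)\big],\qquad F_m:=P_m+S .$$

**Theorem III.4.** *Let $M\ge1$, and suppose that $0$ is a coordination level.*

1) *If $h(\cdot,0)>0$ at every maximizer of $F_0$, the resource is sustained for all sufficiently small $r$ and all $\epsilon$.*
2) *If $h(\cdot,0)<0$ at every maximizer of $F_0$, a tragedy occurs for all sufficiently small $r$ and all $\epsilon$.*
3) *Suppose that every level is a coordination level. Suppose also that for some $n^*\in(0,1)$ and all $m\ne n^*$, $h(\cdot,m)$ has the sign of $n^*-m$ at every maximizer of $F_m$. Then, for each $\nu>0$, the conclusion of Theorem III.3(2) holds with this $n^*$.*

Items 1 and 2 require only Lipschitz continuity of payoffs at positive resource levels.

## IV. Reduction to optimal control

### A. Equilibria and near-optimal paths

Fix a coordination level $m$. A control is a measurable map $u:[0,\infty)\to Q$, and its path from $\xi_0\in Q$ solves $\dot\xi=u-\xi$. Define
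$$J_m(\xi_0,u):=\int_0^\infty e^{-rt}\big[\lambda P_m(\xi(t))+S(u(t))\big]dt .$$
The path is *$\delta$-optimal at level $m$* if $u$ comes within $\delta$ of $\sup J_m(\xi_0,\cdot)$, and *optimal* if $\delta=0$.

The controls form a weak-$*$ compact set, on which paths depend continuously. The functional $J_m$ is upper semicontinuous because $S$ is concave, and its supremum is Lipschitz in $\xi_0$. Hence optimal paths exist. Moreover, if $\delta_k\to0$, any sequence of $\delta_k$-optimal paths has a subsequence converging locally uniformly to an optimal path. We refer to this property as *compactness*.

Let $D(t):=|x(t)-\Pi x(t)|$. The following lemma is the central estimate, and is proved in the Appendix.

**Lemma IV.1.** *Given $\delta,L>0$, there are $T\ge L$, $\eta\in(0,\frac12)$ and $C$ with the following property. Take any coordination level $m$, any equilibrium and any time $t$. On the event*
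$$D(t)\le\eta,\qquad |\ell(y(t)\pm\epsilon KT)-m|\le\eta\ \text{ for both signs},\tag{1}$$
*with $\mathcal F_t$-conditional probability at least $1-C\sigma$ there are $\delta$-optimal paths $\xi^\pm$ at level $m$, starting from $\Pi x(t)$, such that*
$$\xi^-(s)-\delta\le x(t+s)\le\xi^+(s)+\delta,\qquad|n(t+s)-m|\le\delta\qquad(0\le s\le L).\tag{2}$$
*The constants depend only on $\delta,L,r,M,K$ and a positive lower bound for the $\beta_i$.*

The next lemma converts growth over one time window into a bound valid at all times. It uses an exponential drift argument in the style of [19].

**Lemma IV.2.** *Let $L\ge1$, $\eta>0$, $0<\gamma\le H:=\epsilon KL$ and $y_*\in\mathbb R$. Suppose that for every $\sigma$, equilibrium and $t$,*
$$\mathbb P\Big(\epsilon\int_t^{t+L}h\,ds\ge2\gamma\,\Big|\,\mathcal F_t\Big)\ge1-C\sigma\quad\text{on }\{y(t)\le y_*,\ D(t)\le\eta\}.$$
*Then, as $\sigma\to0$,*
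$$\sup_{t\ge0}\mathbb P\big(y(t)<\min\{y(0)+\gamma t/L,\ y_*\}-11H\big)\to0,$$
*at a rate depending only on $L,\eta,\gamma,H,C,M$. The same holds with $(y,h)$ replaced by $(-y,-h)$.*

*Proof.* Let $B_j^*:=\sup_{s\le L}|B(jL+s)-B(jL)|$. Variation of constants and convexity of $Q$ give
$$D(jL+L)\le\tfrac12D(jL)+2\sigma B_j^*.$$
Put $A:=6H/\eta$, $\zeta_j:=(1+2A)B_j^*$ and $\Lambda_j:=y(jL)-AD(jL)$. Then
$$\Lambda_{j+1}-\Lambda_j\ge\epsilon\int_{jL}^{jL+L}h\,ds+\tfrac A2D(jL)-\sigma\zeta_j .$$
Set $Z_j:=\min\{y(0)+\gamma j,\ y_*-6H\}-\Lambda_j$. We have $Z_0\le0$, and always $Z_{j+1}-Z_j\le2H+\sigma\zeta_j$.

If $Z_j\ge0$, then either $D(jL)>\eta$ or the hypothesis applies at time $jL$. In both cases, $Z_{j+1}-Z_j\le-\gamma+\sigma\zeta_j$ with conditional probability at least $1-C\sigma$. The variable $\zeta_j$ is independent of $\mathcal F_{jL}$ and has all exponential moments.

Fix $\alpha$ with $e^{-\alpha\gamma}\le\frac14$, and apply the Cauchy–Schwarz inequality on the exceptional event. For small $\sigma$ we obtain
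$$\mathbb E[e^{\alpha Z_{j+1}}\mid\mathcal F_{jL}]\le\tfrac12e^{\alpha Z_j}+2e^{2\alpha H}.$$
Thus $\mathbb Ee^{\alpha Z_j}\le4e^{2\alpha H}$ and $\mathbb P(Z_j>3H)\le4e^{-\alpha H}$ for all $j$.

For $t\in[jL,jL+L]$ we have $y(t)\ge\Lambda_j-H-\sigma\zeta_j$. The probability in the statement is therefore at most $4e^{-\alpha H}+\mathbb P(\sigma\zeta_0>H)$. Let $\sigma\to0$ and then $\alpha\to\infty$. ∎

**Proposition IV.1.** *Suppose that $0$ is a coordination level, and let $L\ge1$.*

1) *If $\int_0^Lh(\xi,0)\,ds>0$ for every optimal path at level $0$, the resource is sustained.*
2) *Suppose that for some $\bar x>0$, every optimal path at level $0$ with $\xi(0)\le\bar x$ satisfies $\int_0^Lh(\xi,0)\,ds<0$ and $\xi(L)<\bar x$. Then a tragedy occurs.*
3) *Suppose that every level is a coordination level, and let $0<n_1<n_2<1$ and $\delta>0$. Suppose that for every $\delta$-optimal path at level $m$, the integral $\int_0^Lh(\xi,m)\,ds$ is at least $3$ if $m\le n_1$ and at most $-3$ if $m\ge n_2$. Then, for each $\nu>0$ and all small $\epsilon$, the resource settles in $[n_1-\nu,n_2+\nu]$.*

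*Proof.* Since $h(\cdot,m)$ is nondecreasing, (2) implies
$$\int_0^Lh(\xi^-,m)\,ds-2KL\delta\le\int_t^{t+L}h(x,n)\,ds\le\int_0^Lh(\xi^+,m)\,ds+2KL\delta.\tag{3}$$

1) By compactness, there are $a,\delta>0$ with $2KL\delta\le a$ such that every $\delta$-optimal path has $\int_0^Lh(\xi,0)\,ds\ge3a$. Take $T,\eta,C$ from Lemma IV.1, and define $y_*$ by $\ell(y_*+\epsilon KT)=\eta$. By (3), Lemma IV.2 applies with $\gamma=\epsilon a$. The claim follows because $\ell(y)\ge\frac12\min\{1,e^y\}$ and $e^{y(0)}\ge n(0)$.

2) Similarly, choose $a,\delta$ with $2KL\delta\le a$ such that $\delta$-optimal paths with $\xi(0)\le\bar x$ satisfy $\int_0^Lh(\xi,0)\,ds\le-3a$ and $\xi(L)\le\bar x-\delta$. Define $y_*$ as before, and start from $x(0)<\bar x$, $y(0)<y_*$. By induction using (2) and (3), for each fixed $j$ the probability that
$$x(jL)\le\bar x,\qquad D(jL)\le\eta,\qquad y(jL)\le y(0)-\epsilon aj$$
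tends to one. Within the next window, $y$ rises by at most $H+\sigma B_j^*$. The claim follows from $n\le e^y$ and $e^{y(0)}\le2n(0)$.

3) Decrease $\delta$ so that $2KL\delta\le1$, and take $T,\eta,C$ from Lemma IV.1. These do not depend on $m$ or $\epsilon$. Choose a finite $\eta/2$-net of $[0,n_1]$, and let $\epsilon KT\le\eta$. Whenever $n(t)\le n_1$ and $D(t)\le\eta$, condition (1) holds for some $m$ in the net.

Lemma IV.2 therefore applies with $\gamma=\epsilon$ and $\ell(y_*)=n_1$. It gives the lower bound once $11\epsilon KL\le\nu$. The upper bound is symmetric. ∎

### B. Patient populations

*Proof of Theorem III.4.* We first show that near-optimal paths spend most of their time near maximizers of $F_m$. Since $S$ is concave and nonnegative, Jensen's inequality gives
$$S(\xi(t))\ge\int_0^te^{-(t-s)}S(u(s))\,ds.$$
Hence
$$J_m(\xi_0,u)\le\lambda\int_0^\infty e^{-rt}F_m(\xi(t))\,dt .$$
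The constant control equal to a maximizer of $F_m$ earns at least $\lambda r^{-1}\max F_m-\max S-MK$. Therefore, if $r\le1/L$, every $1$-optimal path satisfies
$$\int_0^L\big[\max F_m-F_m(\xi(s))\big]ds\le C_0:=e\,(1+\max S+MK).\tag{4}$$

Let $\mathcal M$ be a compact set of coordination levels at which $h(\cdot,m)>0$ on the maximizers of $F_m$. By continuity, there are $a,a'>0$ such that
$$h(x,m)\ge a-a'[\max F_m-F_m(x)]\quad\text{on }Q\times\mathcal M.$$
Choose $L\ge1$ with $aL\ge a'C_0+3$. By (4), $\int_0^Lh(\xi,m)\,ds\ge3$ for all $m\in\mathcal M$, all $r\le1/L$ and all $1$-optimal paths. The same argument applies to $-h$.

Items 1 and 2 now follow from Proposition IV.1, with $\mathcal M=\{0\}$ and $\bar x=2$. For item 3 we may assume that $\nu$ is small. Use $\mathcal M=[0,n^*-\nu/2]$ for $h$ and $\mathcal M=[n^*+\nu/2,1]$ for $-h$, with a common $L$, and apply Proposition IV.1(3) with tolerance $\nu/2$. ∎

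## V. The threshold in the basic game

In the basic game, every level is a coordination level. In the first two subsections, all optimal paths are at level $0$.

### A. Optimal paths of the depleted game

**Lemma V.1.** *Every optimal path is constant or strictly monotone, and converges to a TOC fixed point at which the constant path is optimal. If $\beta>\hat\beta$, no nonconstant optimal path converges to $x_{t2}$.*

*Proof.* Let $u$ be optimal, and put
$$v(t):=\int_t^\infty\lambda e^{-\lambda(s-t)}(b\xi(s)+d)\,ds.$$
Varying $u$ toward any control $u'$ and using concavity of $S$ gives
$$\int_0^\infty e^{-rt}\big[v(u'-u)+S(u')-S(u)\big]dt\le0 .$$
The unique maximizer of $u'\mapsto vu'+S(u')$ is $\rho(v)$, so $u=\rho(v)$ almost everywhere. Thus $(\xi,v)$ is a bounded solution of
$$\dot\xi=\rho(v)-\xi,\qquad\dot v=\lambda(v-b\xi-d).\tag{5}$$

Along (5), the quantity
$$\tfrac12\dot v^2+\lambda\int_0^v(b\rho(w)+d-w)\,dw$$
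has derivative $r\dot v^2$. By LaSalle's principle, the solution converges to a rest point, and these correspond to the TOC fixed points. Tails of optimal paths are optimal, so the constant limit path is optimal by compactness.

At a rest point, the Jacobian of (5) has trace $r$ and determinant $\lambda(\beta b\,\xi(1-\xi)-1)$. Hence $x_{t3}$ is a saddle. For $\beta>\hat\beta$, $x_{t1}$ is a saddle and $x_{t2}$ is a source, which proves the last claim.

For monotonicity (cf. [20]), suppose that $\xi(s)=\xi(t)$ with $s<t$. Replacing the tail after $t$ by the tail after $s$ gives another optimal path. It solves (5) and agrees with $\xi$ on $[0,t]$, so it equals $\xi$. The path is then eventually periodic and convergent, hence constant by uniqueness for (5). ∎

### B. The critical discount rate

For $\beta<\hat\beta$, set $r_\beta:=\infty$. Now let $\beta\ge\hat\beta$, write $z:=x_{t1}$, and define
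$$I(u):=S(z)+S'(z)(u-z)-S(u)\ \ge\ 2(u-z)^2/\beta .$$
Expand $P_0$ and $S$ about $z$. Since $S'(z)=-(bz+d)$, the linear terms integrate to $(bz+d)(\xi_0-z)$. Up to a term independent of $u$, the functional $J_0(\xi_0,u)$ therefore equals
$$\int_0^\infty e^{-rt}\Big[\frac{\lambda b}2(\xi-z)^2-I(u)\Big]dt.\tag{6}$$

To compare discount rates, we rescale time. Let $\mathcal W$ be the set of measurable $w:\mathbb R\to[0,1]$ with $\int e^{-s}I(w(s))\,ds<\infty$. For $w\in\mathcal W$, put
$$\phi(s):=e^{-s/2}(w(s)-z),\qquad u(t):=w(rt),\qquad\xi(t):=\int_{-\infty}^te^{-(t-s)}u(s)\,ds.$$
Then $\phi\in L^2(\mathbb R)$, and $\chi(s):=e^{-s/2}(\xi(s/r)-z)$ is the $L^2$ solution of $r\chi'+(1+\frac r2)\chi=\phi$.

Let $\hat\phi$ be the unitary Fourier transform of $\phi$. By Plancherel's theorem, $r$ times the integral (6), taken over all of $\mathbb R$, equals
$$G_r(w):=\frac b2\int_{\mathbb R}\frac{|\hat\phi(\omega)|^2\,d\omega}{1+\frac{r^2}{1+r}(\omega^2+\frac14)}-\int_{\mathbb R}e^{-s}I(w(s))\,ds.\tag{7}$$
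Unless $w=z$ almost everywhere, $G_r(w)$ is strictly decreasing in $r$. Define
$$r_\beta:=\sup\{r>0:\ G_r(w)>0\text{ for some }w\in\mathcal W\}.\tag{8}$$

The lower bound on $I$ shows that $G_r\le0$ once $4+r^2/(1+r)\ge\beta b$. Thus $r_\beta<\infty$.

For a lower bound, take $w=z$ on $s<0$ and $w=1-z$ on $s\ge0$. Since $S(1-z)=S(z)$, formula (6) gives
$$G_r(w)=(1-2z)\Big[\frac{b(1-2z)}{2+r}+bz+d\Big].$$
Here $bz+d<0$, because $z<\frac12$. It follows that
$$r_\beta\ge\frac{b+2d}{-d-bz}>\frac{b+2d}{-d}=r_\infty .\tag{9}$$

**Lemma V.2.** *If $r<r_\beta$, every optimal path converges to $x_{t3}$. If $r>r_\beta$ and $\beta>\hat\beta$, there is $\bar x\in(x_{t1},x_{t2})$ such that every optimal path starting in $[0,\bar x]$ converges to $x_{t1}$.*

*Proof.* Let $r<r_\beta$. For $\beta<\hat\beta$, the claim follows from Lemma V.1. Otherwise, choose $w$ with $G_r(w)>0$. This inequality survives replacing $w$ by $z$ on a sufficiently remote left half-line. Translating $w$ multiplies $G_r(w)$ by a positive constant, so we may assume that $w=z$ on $s<0$. By (6), the constant path at $x_{t1}$ is not optimal. This settles the case $\beta=\hat\beta$.

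If $\beta>\hat\beta$, an optimal path from $x_{t1}$ must converge to $x_{t3}$, so it passes through $x_{t2}$. If the constant path at $x_{t2}$ were optimal, stopping there would give a nonconstant optimal path with limit $x_{t2}$. Lemma V.1 forbids this. Hence $x_{t3}$ is the only possible limit.

Now let $r>r_\beta$ and $\beta>\hat\beta$. By strict monotonicity in $r$, we have $G_r(w)<0$ unless $w=z$ almost everywhere. Suppose that no $\bar x$ as claimed exists. Then every point of $(x_{t1},x_{t3})$ lies on an optimal path increasing to $x_{t3}$.

All these paths belong to the one orbit of (5) that approaches this saddle from the left. That orbit therefore has a time interval $(t_*,\infty)$, with $t_*\ge-\infty$, on which $\xi$ increases from $x_{t1}$ to $x_{t3}$ and every tail is optimal. Comparing each tail with the control $u\equiv z$ shows that the integral (6), taken over $[t,\infty)$, is nonnegative for every $t>t_*$.

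Let $u=\rho(v)$ after $t_*$ and $u=z$ before $t_*$. If $t_*=-\infty$, the orbit leaves the saddle $x_{t1}$, whose positive eigenvalue exceeds the trace $r$. In that case $I(u(t))=O(e^{2rt})$ as $t\to-\infty$. In both cases, $w(s):=u(s/r)$ belongs to $\mathcal W$, is nonconstant, and satisfies $G_r(w)\ge0$. This is a contradiction. ∎

### C. The high rationality regime

For $j\in\{0,1\}$, let $U_j(x):=J_m(x,j)$ be the value of the constant control $j$. Since $g$ is affine in $x$,
$$U_j'(x)=\psi_j(x,m):=g\Big(\frac{(1+r)x+j}{2+r},\,m\Big),\qquad rU_j=\lambda P_m+(j-x)\psi_j .$$
Differentiating $e^{-rt}U_j(\xi(t))$ along an arbitrary path gives
$$J_m(\xi_0,u)-J_m(\xi_0,j)=\int_0^\infty e^{-rt}\big[\psi_j(\xi,m)(u-j)+S(u)\big]dt.\tag{10}$$

**Lemma V.3.** *Let $r<r_\infty$, $L=7/\theta$, $0<n_1<n_-$ and $n_+<n_2<1$. There are $\delta,\beta_0>0$ such that for all $\beta\ge\beta_0$, every $\delta$-optimal path at level $m$ has $\int_0^Lh\,ds\ge3$ if $m\le n_1$, and $\int_0^Lh\,ds\le-3$ if $m\ge n_2$.*

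*Proof.* The function $N$ is increasing, and $g(x,m)<0$ when $x\le-d/b$ and $m>0$. Hence there is $a>0$ such that $\psi_1\ge a$ for $m\le n_1$ and $\psi_0\le-a$ for $m\ge n_2$.

Take $j=1$ in the first case and $j=0$ in the second. By (10), a $\delta$-optimal control satisfies
$$a\,e^{-rL}\int_0^L|u-j|\,ds\le\delta+\frac{\log2}{r\beta}.$$
For small $\delta$ and large $\beta$, the integral is at most $1$. Since $\xi=u-\dot\xi$, we get $\int_0^L|\xi-j|\,ds\le2$. Thus $\int_0^Lh\,ds\ge\theta L-4=3$ in the first case, and $\int_0^Lh\,ds\le4-L\le-3$ in the second. ∎

### D. Proofs of the main theorems

*Proof of Theorem III.2.* Let $r<r_\beta$, and fix $x'\in(x_{\rm int},x_{t3})$. By Lemmas V.1 and V.2, each optimal path exceeds $x'$ at some time and then stays above it. By compactness, this time is uniformly bounded. Proposition IV.1(1) therefore applies for large $L$.

If $r<r_\infty$, Lemma V.3 lets us use the same $L,a,\delta$ in the proof of that proposition for all $\beta\ge\beta_0$. The constants in Lemmas IV.1 and IV.2 are then independent of $\beta$.

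Let $r>r_\beta$ and $\beta\ne\hat\beta$, so that $\beta>\hat\beta$. With $\bar x$ from Lemma V.2, optimal paths from $[0,\bar x]$ satisfy $\xi(s)<\bar x<x_{\rm int}$ for all $s>0$. Proposition IV.1(2) applies with $L=1$.

By (9), it remains to show that $\limsup_{\beta\to\infty}r_\beta\le r_\infty$. Fix $r>r_\infty$. Then $\psi_1(x',0)<0$ for some small $x'\in(0,\frac12)$. Along an optimal path $v\le\psi_1(\xi,0)$, because the control $u\equiv1$ maximizes all future values of $\xi$.

For large $\beta$ we have $\rho(\psi_1(x',0))<x'$, so no optimal path crosses $x'$ upward. By the first claim of Lemma V.2, $r\ge r_\beta$. ∎

*Proof of Theorem III.3.* Item 1 follows from Lemma V.3 and Proposition IV.1(3), with $n_1$ and $n_2$ close to $n_-$ and $n_+$. The resulting bound on $\epsilon$ is independent of $\beta\ge\beta_0$.

For item 2, we check the hypothesis of Theorem III.4(3). The derivative
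$$F_m'(x)=g(x,m)-\beta^{-1}\log\frac x{1-x}$$
is concave on $[\frac12,1)$. At $\frac12$ it has the sign of $N(\frac12)-m$, and at $x_{\rm int}$ it has the sign of $n_{\rm int}-m$. Moreover,
$$F_m(x)-F_m(1-x)=(2x-1)F_m'(\tfrac12).$$

- If $m<n^*$, the maximizers lie in $[\frac12,1]$ and $F_m'>0$ on $[\frac12,x_{\rm int}]$. They therefore exceed $x_{\rm int}$.
- If $m>N(\frac12)$, the maximizers lie in $[0,\frac12]$, below $x_{\rm int}$.
- If $n_{\rm int}<m\le N(\frac12)$, concavity gives $F_m'<0$ on $[x_{\rm int},1)$. The maximizers again lie below $x_{\rm int}$.

Since $h$ has the sign of $x-x_{\rm int}$, the hypothesis holds. ∎

## VI. Conclusion and Future Work

We studied logit agents who anticipate the evolution of a shared resource under small aggregate shocks. In the regime of [6], the outcome is governed by a critical discount rate that stays positive as choices become perfectly accurate. For patient agents and a slow environment, the limiting resource level is nondecreasing in rationality. The high-rationality tragedy in this model is therefore due to short horizons.

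Several questions remain open. We have not treated $r=r_\beta$, or $r>r_\beta$ at $\beta=\hat\beta$. The tragedy statement concerns fixed horizons, and does not exclude a much later rescue by a rare shock. The proofs use the additive shocks in (FD), and other shock models deserve study. Finally, we assumed correct expectations, and it would be valuable to know when agents can learn them.

## Appendix

Let $\mathcal A:=\frac{\sigma^2}2\Delta-x\cdot\nabla_x$ act on functions of $(x,y)\in\mathbb R^{M+1}$. Define
$$W(v):=\max_{u\in Q}[v\cdot u+S(u)]=\sum_i\beta_i^{-1}\log(1+e^{\beta_iv_i}),$$
so that $\partial_iW=\rho_i(v_i)$.

We will meet two equations of the form $\partial_s\phi=\mathcal A\phi+\mathcal H(x,y,\phi,\nabla\phi)$ with constant initial data. In both, the maximum principle bounds $\phi$. The nonlinearity then grows at most linearly in $\nabla\phi$, and is Lipschitz on bounded ranges of $(\phi,\nabla\phi)$.

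The Gaussian semigroup of $\mathcal A$ satisfies $\|\nabla e^{s\mathcal A}f\|_\infty\le C_\sigma s^{-1/2}\|f\|_\infty$. Duhamel's formula and interior regularity therefore give, in the standard way, a classical solution with $\phi$ and $\nabla\phi$ bounded on finite time intervals. If $\mathcal H$ is smooth with bounded derivatives, all spatial derivatives of $\phi$ are bounded on such intervals.

In any equilibrium, $|v_i|\le K$, and $v_i$ is a semimartingale with drift $\lambda(v_i-g_i)$. Both proofs below use the following comparison principle.

**Lemma A.1.** *Let $e_1,\dots,e_M$ be bounded càdlàg semimartingales on $[0,T]$ with bounded drifts $\mu_i$ and with $e_i(T)\le0$. Suppose that $\mu_i\ge-C'\sum_je_j^+$ on $\{e_i>0\}$ for some constant $C'$. Then $e_i\le0$ on $[0,T]$ for every $i$.*

*Proof.* The Meyer–Itô formula gives
$$0=\mathbb Ee_i^+(T)\ge\mathbb Ee_i^+(t)+\mathbb E\int_t^T\mathbf 1_{\{e_i>0\}}\mu_i\,ds.$$
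Sum over $i$ and apply Gronwall's inequality backward in time. ∎

**Proof of Lemma IV.1.** Shift time so that $t=0$, and take probabilities conditionally on $\mathcal F_0$. We prove the lower bound in (2). The upper bound follows by changing the signs of the two penalty terms in (11) and (13).

*Step 1: a pessimistic potential.* Let $\kappa\in(0,1)$ and $T\ge L$ be chosen later. Mollify the projection onto $[0,1]$ to obtain a smooth $q:\mathbb R\to[0,1]$ with $0\le q'\le1$ and $|q-\Pi|\le\kappa$. We apply $q$ coordinatewise.

Set $\hat y(s):=y(0)+\sigma B_0(s)$ and
$$\tau(\hat y):=\Big[\kappa^2+\sum_\pm\big(\ell(\hat y\pm\epsilon KT)-m\big)^2\Big]^{1/2}.$$
On $[0,T]$ we have $|y-\hat y|\le\epsilon KT$, and hence $|n-m|\le\tau(\hat y)$. The process $\hat y$ does not depend on play. Define
$$\tilde P(x,\hat y):=P_m(q(x))-K\sum_i\big[\tau(\hat y)q(x_i)+x_i-q(x_i)\big].\tag{11}$$
This function is supermodular in $x$. Along the equilibrium on $[0,T]$,
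$$\partial_i\tilde P=q'(x_i)\big[g_i(q(x),m)-K\tau\big]+(1-q'(x_i))(-K)\le g_i(x,n),\tag{12}$$
because the middle expression is a convex combination of two lower bounds for $g_i(x,n)$.

*Step 2: a stochastic control problem.* For adapted controls $u$ with values in $Q$, let $dX_i=(u_i-X_i)\,ds+\sigma\,dB_i$ and $X(0)=x(0)$. Maximize the expectation of
$$\Psi(u):=\int_0^Te^{-rs}\big[\lambda\tilde P(X,\hat y)+S(u)\big]ds-e^{-rT}K\sum_iX_i(T).\tag{13}$$
The Bellman equation is
$$\partial_sU+\mathcal AU+W(\nabla_xU)+\lambda\tilde P=rU,\qquad U(T,\cdot)=-K\sum_ix_i .$$

The function $U+K\sum_ix_i$ solves, in reversed time, an equation of the type discussed above. It has zero initial data, and its source $\lambda(\tilde P+K\sum_ix_i)$ is smooth and bounded, with bounded derivatives. Thus $V:=\nabla_xU$ and its spatial derivatives are bounded.

By the verification theorem [21], $U$ is the value function and $u_i^*=\rho_i(V_i(s,X,\hat y))$ is optimal. Differentiating the Bellman equation gives
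$$\partial_sV_i+\mathcal AV_i+\sum_j\rho_j(V_j)\,\partial_jV_i=\lambda(V_i-\partial_i\tilde P),\qquad V_i(T,\cdot)=-K.\tag{14}$$

The value $U$ is supermodular in $x$. To see this, take two controlled processes driven by the same noise. Their difference is absolutely continuous, so their coordinatewise maximum and minimum are again controlled processes, obtained by exchanging coordinates of the controls. This exchange preserves the total entropy and terminal reward, and does not decrease the total of $\tilde P$. Hence $\partial_jV_i\ge0$ for $j\ne i$.

*Step 3: comparison.* Let $e_i(s):=V_i(s,x(s),\hat y(s))-v_i(s)$, so that $e_i(T)\le0$. By Itô's formula and (14), its drift is
$$\lambda e_i+\lambda(g_i-\partial_i\tilde P)-\sum_j\partial_jV_i\,\big[\rho_j(V_j)-\rho_j(v_j)\big].$$
By (12) and the sign of $\partial_jV_i$ for $j\neq i$, this is at least $-C'\sum_je_j^+$ on $\{e_i>0\}$. Lemma A.1 gives $v_i\ge V_i(s,x,\hat y)$.

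Now let $X$ be the optimally controlled process. The difference $X-x$ is absolutely continuous. On $\{X_i>x_i\}$,
$$\frac d{ds}(X_i-x_i)\le\rho_i(V_i(s,X,\hat y))-\rho_i(V_i(s,x,\hat y))\le C'\sum_j(X_j-x_j)^+.$$
Gronwall's inequality gives $X\le x$ on $[0,T]$. The constant $C'$ depends on $\sigma$ and the $\beta_i$, but it does not enter this conclusion.

*Step 4: near-optimality.* Let $\Psi_0(u)$ be (13) evaluated with $B\equiv0$, and put $B^*:=\sup_{s\le T}|B(s)|$. The Lipschitz constant of $\tilde P$ is bounded in terms of $M$ and $K$. Hence $|\Psi(u)-\Psi_0(u)|\le C_1\sigma B^*$ for every realization of $u$. Deterministic controls are admissible, so optimality of $u^*$ yields
$$\mathbb E\big[\sup\Psi_0-\Psi_0(u^*)\big]\le2C_1\sigma\,\mathbb EB^*.$$
The random variable on the left is nonnegative. By Markov's inequality, it is at most $\delta/3$ outside an event of probability $O(\sigma)$.

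On the event (1), we have $\tau(y(0))\le\kappa+2\eta$. Each noiseless trajectory from $x(0)$ also stays within $\eta$ of the path from $\Pi x(0)$ under the same control. Thus, for every control,
$$|\Psi_0(u)-J_m(\Pi x(0),u)|\le C_2(\kappa+\eta+e^{-rT}),$$
where $C_2$ depends only on $r,M,K$ and a lower bound for the $\beta_i$. Choose $T$ large and $\kappa,\eta$ small so that this is at most $\delta/3$ and $\kappa+2\eta\le\delta/2$.

Extend $u^*$ arbitrarily beyond $T$, and let $\xi^-$ be its path from $\Pi x(0)$. Outside the exceptional event, $\xi^-$ is $\delta$-optimal. On $[0,T]$,
$$x\ge X\ge\xi^--\eta-2\sigma B^*,\qquad|n-m|\le\kappa+2\eta+\sigma B^*.$$
Since $\mathbb P(4\sigma B^*>\delta)=O(\sigma)$, the lemma follows. ∎

**Proof of Theorem III.1.**

*Existence.* Consider the continuous maps $V:\mathbb R^{M+1}\to[-K,K]^M$, with the topology of locally uniform convergence. Fix $p>M+1$, and let $\mathcal TV$ be the bounded $W^{2,p}_{\rm loc}$ solution $\phi$ of
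$$\lambda\phi_i-\mathcal A\phi_i-\sum_j\rho_j(V_j)\,\partial_j\phi_i-\epsilon h\,\partial_y\phi_i=\lambda g_i,\qquad i=1,\dots,M.$$
Solving on increasing balls gives a solution with $|\phi_i|\le K$ [22, Ch. 9]. It is unique by the maximum principle, since a large constant plus $\sum_jx_j^2+y^2$ is a supersolution of the homogeneous equation.

The interior $W^{2,p}$ estimates do not depend on $V$. Hence $\mathcal T$ has relatively compact image and, by uniqueness, is continuous. The Schauder–Tychonoff theorem gives a fixed point $V$, which is $C^2$ by interior regularity.

With $v=V(x,y)$, the first two equations of (FD) have a unique strong solution. Itô's formula verifies the third.

*Uniqueness.* We use the conservation law structure of two-action games (cf. [17]). Let $V^\pm(s,x,y)$ solve
$$\partial_sV^\pm=\mathcal AV^\pm+\rho(V^\pm)\,\partial_xV^\pm+\epsilon h\,\partial_yV^\pm-\lambda(V^\pm-g),\qquad V^\pm(0,\cdot)=\pm K.$$
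Take any equilibrium and any $t,s\ge0$. For $t'\in[t,t+s]$, consider
$$e^\pm(t'):=\pm\big[v(t')-V^\pm(t+s-t',x(t'),y(t'))\big].$$
These processes have nonpositive terminal values, and their drifts are bounded in absolute value by $C'|e^\pm|$. Lemma A.1 gives
$$V^-(s,x(t),y(t))\le v(t)\le V^+(s,x(t),y(t)).\tag{15}$$
Applying (15) at $t=0$ to the equilibria constructed above gives $V^-\le V\le V^+$ everywhere.

The difference $w:=V^+-V^-\ge0$ satisfies
$$\partial_sw=\tfrac{\sigma^2}2\Delta w+\partial_x\big[(\bar\rho-x)w\big]+\partial_y(\epsilon hw)-rw,$$
where $\bar\rho\,w=W(V^+)-W(V^-)$ and $0\le\bar\rho\le1$. Here we used that $h$ does not depend on $y$.

Integrate against $\varphi:=1/(\cosh\alpha x\,\cosh\alpha y)$. We have $x\,\partial_x\varphi\le0$, $|\nabla\varphi|\le\alpha\varphi$ and $\Delta\varphi\le2\alpha^2\varphi$. Therefore
$$\frac d{ds}\int w\varphi\le\big(\sigma^2\alpha^2+\alpha+\alpha\epsilon K-r\big)\int w\varphi .$$
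For small $\alpha>0$ the coefficient is negative, so $w(s_k,\cdot)\to0$ almost everywhere along some sequence $s_k\to\infty$.

By Girsanov's theorem, $(x(t),y(t))$ has a density for each $t>0$. Hence (15) gives $v(t)=V(x(t),y(t))$ almost surely, and right-continuity extends this to all times at once. Every equilibrium is therefore the strong solution constructed above. ∎
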